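# A Short Proof that Perturbed Counterfactual Regret Minimization Yields Sequential Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Nash equilibrium* (NE) can prescribe poor play at information sets that it never reaches, and the *sequential equilibrium* (SE) removes this defect. The paper *Counterfactual Regret Minimization for Sequential Equilibrium* studies *counterfactual regret minimization* (CFR) with vanishing local perturbations. Its main theorem says that infinite cumulative reach at every node is necessary for the limit to be an SE, and sufficient when the iterates converge. We give a short proof of sufficiency that uses no regret bound and no convergence theory for CFR. It needs infinite reach only at every information set, and it covers two-player games that are not zero-sum. The necessity claim is false as printed, as a game with two decision nodes shows. We prove a corrected form, in which the same condition is necessary and, for convergent iterates, sufficient for success in a family of extensions of the game.

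## 1 Introduction

CFR (Zinkevich et al., 2007) is a standard way to approximate an NE of a two-player zero-sum game with imperfect information. It weights each lesson by the probability that the opponent and chance lead to the decision in question. It may therefore stop learning at decisions that follow an opponent's mistake.

The SE of Kreps & Wilson (1982) requires good play at those decisions too. Each player must act optimally at every information set, against beliefs obtained as a limit from completely mixed strategies.

The paper *Counterfactual Regret Minimization for Sequential Equilibrium*, cited below as [SPCFR], approaches the SE by adding a vanishing amount of uniform play at each information set. Its Theorem 1 bounds the regret. Its main result, Theorem 2, makes two claims about the condition that every node has infinite cumulative counterfactual reach.

- **Sufficiency.** If the condition holds and the iterates converge, the average strategy tends to an SE.
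- **Necessity.** If the average strategy tends to an SE, the condition holds.

The argument in [SPCFR] handles reachable information sets through the convergence theory of CFR. At unreachable ones, it compares ratios of counterfactual values using the Stolz theorem and an exchange of limits. This presupposes that the ratios are defined and converge, which convergence of the strategies does not guarantee. No separate argument is given for necessity.

This paper proves sufficiency by one argument for all information sets. We average the iterates over a long, late block of iterations. The block averages supply consistent beliefs, and the normalized regrets tend to the one-step gains under those beliefs. If some gain were positive, regret matching would make the limit strategy use only actions that are strictly better than itself, which is impossible.

The complete proof is Appendix B, which relies only on the definitions. We also shorten the proof of the regret bound, refute the printed necessity claim, and prove a corrected one.

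## 2 Related Work

Regret matching is due to Hart & Mas-Colell (2000), building on Blackwell (1956). Zinkevich et al. (2007) run it at every information set to obtain CFR. CFR+ (Tammelin, 2014) clips the cumulative regrets at zero.

Several iterative methods aim at refinements of the NE. Farina et al. (2017) run CFR with a fixed perturbation. Bernasconi et al. (2024) approach an extensive-form perfect equilibrium through regularized, perturbed games. Ren et al. (2025) combine reward transformation with adaptive perturbations. Konicki et al. (2026) adapt CFR to perfect Bayesian equilibrium, whose consistency requirement is weaker than that of the SE. Kubíček et al. (2026) perturb only the auxiliary decisions of gadget games. These works study other algorithms or solution concepts, and we know of no other proof of the theorem of [SPCFR].

The closest older results come from learning theory. Hendon et al. (1996b) show that convergence points of extensive-form fictitious play are sequential equilibria under a condition of initial uncertainty. Groes et al. (1999) give conditions of this kind for adaptive learning.

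Our ingredients are classical. Averaging behavior strategies by their own reach goes back to Kuhn (1953) and is the averaging used in CFR. The final contradiction is the one Nash (1951) uses to show that fixed points of his map are equilibria. The one-shot deviation principle for consistent assessments is due to Hendon et al. (1996a), and we reprove it for completeness. What we add is the use of late blocks to connect these ingredients, together with the results of Section 5.

## 3 Preliminaries

### 3.1 Extensive-Form Games

**Tree Structure.** Let $G$ be a finite two-player game with perfect recall in which all chance moves have positive probability. The setting of [SPCFR] is the zero-sum case. The opponent of player $i$ is $j$. The actions at an information set $I$ form the set $A(I)$, and action $a$ leads from node $h$ to node $ha$. Any two payoffs of the same player differ by at most $\Delta$.

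**Strategies.** A profile $\tau$ assigns a distribution $\tau(I)$ on $A(I)$ to each $I$. It is *completely mixed* if every action has positive probability. Let $P_i^\tau(h)$ be the product of player $i$'s action probabilities on the path to $h$, and let $P_0(h)$ be the product for chance. By perfect recall, $P_i^\tau$ takes a single value $P_i^\tau(I)$ on each information set $I$ of player $i$.

**Beliefs.** At an information set $I$ of player $i$, the *counterfactual reach* is

$$w^\tau(h)=P_0(h)P_j^\tau(h),\qquad w^\tau(I)=\sum_{h\in I}w^\tau(h).$$

We have $w^\tau(I)\le1$, since it is the probability of reaching $I$ when $i$ plays toward $I$. For completely mixed $\tau$, the factor $P_i^\tau(I)$ cancels from Bayes' rule, which gives the belief

$$\mu^\tau(h)=w^\tau(h)/w^\tau(I),\qquad h\in I.\tag{1}$$

**Utilities.** Let $u_i(\tau|h)$ be the expected payoff of player $i$ when $\tau$ is played from $h$. At a node $h\in I$ of player $i$, the *gain vector* $g^\tau(h)$ has entries

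$$g^\tau(h,a)=u_i(\tau|ha)-u_i(\tau|h).$$

These are continuous in $\tau$ and at most $\Delta$ in absolute value. A strategy gains nothing over itself:

$$\langle\tau(I),g^\tau(h)\rangle=0.\tag{2}$$

### 3.2 Equilibria of the Game

**Definition 1 (Sequential Equilibrium).** *A profile $\beta$ is an SE if there are beliefs $\mu$ for which the pair $(\beta,\mu)$ has both of the following properties.*

- **Consistency.** *Some completely mixed profiles $\tau^n$ satisfy $(\tau^n,\mu^{\tau^n})\to(\beta,\mu)$.*
- **Sequential rationality.** *For every player $i$, information set $I$ of $i$, and strategy $\rho_i$,*
$$\sum_{h\in I}\mu(h)\,[u_i(\rho_i,\beta_j|h)-u_i(\beta|h)]\le0.$$

### 3.3 Counterfactual Regret Minimization

Let $\sigma^t$ be the profile played at iteration $t$. We write $P_i^t,w^t,g^t$ for the quantities above at $\tau=\sigma^t$. The *cumulative regret* at $I$ is the vector

$$R^T(I)=\sum_{t=1}^T\sum_{h\in I}w^t(h)\,g^t(h).\tag{3}$$

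With $[x]_+$ denoting the coordinatewise positive part, *regret matching* proposes

$$\beta^{T+1}(I)=\frac{[R^T(I)]_+}{\|[R^T(I)]_+\|_1}.\tag{4}$$

When the denominator is zero, in particular at $T=0$, it proposes the uniform distribution.

## 4 Method

We analyze the iteration defined by Equations 9–11 of [SPCFR]. Theorems 1 and 2 are numbered as in that paper, but here the second does not depend on the first.

### 4.1 Perturbed Regret Matching

The played profile mixes the proposal with uniform play:

$$\sigma^t(I)=(1-\delta_t(I))\,\beta^t(I)+\frac{\delta_t(I)}{|A(I)|}\mathbf 1.\tag{5}$$

As in [SPCFR], the perturbations satisfy $0<\delta_t(I)\le1$ and $\delta_t(I)\to0$. They are otherwise arbitrary and may be chosen adaptively. The average strategy is $\bar\sigma^T=\frac1T\sum_{t\le T}\sigma^t$, as in Equation 13 there.

**Theorem 1.** *At every information set $I$,*

$$\|[R^T(I)]_+\|_2\le\Delta\sqrt{|A(I)|}\left(\sqrt{\sum_{t\le T}w^t(I)^2}+\sum_{t\le T}\delta_t(I)\,w^t(I)\right).$$

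*In particular, if $\delta_t(I)=O(t^\alpha)$ with $\alpha<0$, the regret is at most $O(T^{\max\{1/2,\,\alpha+1\}})$.*

Appendix A contains the proof. Since $w^t(I)\le1$ and $\delta_t(I)\to0$, the bound also gives

$$\|[R^T(I)]_+\|_2=o\Big(\sum_{t\le T}w^t(I)\Big)\quad\text{whenever }\sum_tw^t(I)=\infty.\tag{6}$$

### 4.2 Decreasing Perturbations and Sequential Equilibrium

The reach condition of [SPCFR] is

$$\sum_{t=1}^\infty w^t(h)=\infty\quad\text{at every node $h$ where a player moves.}\tag{C}$$

That paper computes the reach from $\sigma^t$ in its proof and from $\beta^t$ in its statement. Since $\sigma^t\ge\beta^t/2$ for large $t$, the version with $\beta^t$ implies (C). Both versions therefore imply the hypothesis of the following theorem.

**Theorem 2.** *Suppose that $\beta^t\to\beta$ and that $\sum_tw^t(I)=\infty$ for every information set $I$. Then $\bar\sigma^T\to\beta$, and $\beta$ is a sequential equilibrium.*

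Appendix B contains the proof. The key choice is the sequence that witnesses consistency. The iterates $\sigma^t$ are a poor candidate, because regret matching responds to accumulated reach and not to the current beliefs. With two players, however, accumulated reach is proportional to the reach of a single profile, the Kuhn average of the iterates. Its beliefs are exactly the weights that appear in (3).

## 5 Examples

### 5.1 Example Setting

We examine the necessity claim on two games.

**Entry Game.** Player 1 chooses *Out*, which ends the game with payoffs 0, or *In*. After *In*, player 2 takes either 1 or 2 from player 1. The game is zero-sum, and its only SE is (*Out*, take 2).

**Test Game.** Fix a run on a game $G$, a node $h$ of player $i$, and $\varepsilon\in(0,1)$. In the game $G(h,\varepsilon)$, chance selects one of three equally likely branches.

1. The first branch is $G$.
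2. The second is a separate copy $G'$ of $G$ with the players exchanged.
3. In the third, $j$ repeats the decisions that $j$ faces on the path to $h$ in $G$. Then $i$ repeats the corresponding decisions of $G'$. Each of these nodes joins the information set that it repeats, and any action off the path ends the game with payoffs 0. If both players stay on the path, a fair coin selects one of them. That player, at a new singleton information set, takes $1$, $1-\varepsilon$ or $0$ from the other.

The information sets of $G$ and $G'$ keep the numerical perturbations of the given run. The two new sets use $\delta_t=1/t$. The test game has perfect recall, and it is zero-sum if $G$ is.

### 5.2 Example Result

**The printed necessity claim is false.** In the Entry Game, *Out* and "take 2" have positive gain at every iteration, and the other two actions have negative gain. Hence $\beta^t$ equals the SE for all $t\ge2$, and $\bar\sigma^T$ converges to it. With $\delta_t=t^{-2}$, the cumulative reach of player 2's node is $\sum_t\delta_t/2<\infty$, so (C) fails. Computed from $\beta^t$, the cumulative reach is $1/2$ for every schedule.

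Thus a rarely reached decision can be learned correctly if it is easy enough. The test games attach arbitrarily delicate decisions to the same reach, and this restores the equivalence.

**Theorem 3.** *The average strategy tends to an SE in every test game $G(h,\varepsilon)$ only if the run on $G$ satisfies (C). If $\lim_t\beta^t$ exists in $G$, then (C) is both necessary and sufficient for this.*

Appendix C contains the proof. Appendix D treats variants of the algorithm and shows that Theorem 2 does not extend to three players.

## 6 Conclusion

The sufficiency theorem of [SPCFR] follows from Kuhn averaging over late blocks, Nash's fixed-point argument, and the one-shot deviation principle. It holds in every finite two-player game with perfect recall, under a weaker reach condition. The necessity claim fails for individual games and holds for the family of test games. As in [SPCFR], convergence of the iterates is a hypothesis. Whether a particular schedule meets the hypotheses is a separate question that we do not address.

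## References

[SPCFR] *Counterfactual Regret Minimization for Sequential Equilibrium.* Manuscript.

M. Bernasconi, A. Marchesi, F. Trovò. Learning extensive-form perfect equilibria in two-player zero-sum sequential games. *AISTATS*, 2024.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6:1–8, 1956.

G. Farina, C. Kroer, T. Sandholm. Regret minimization in behaviorally-constrained zero-sum games. *ICML*, 2017.

E. Groes, H. J. Jacobsen, B. Sloth. Adaptive learning in extensive form games and sequential equilibrium. *Economic Theory* 13:125–142, 1999.

S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68:1127–1150, 2000.

E. Hendon, H. J. Jacobsen, B. Sloth. The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior* 12:274–282, 1996a.

E. Hendon, H. J. Jacobsen, B. Sloth. Fictitious play in extensive form games. *Games and Economic Behavior* 15:177–202, 1996b.

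C. Konicki, M. Chakraborty, M. P. Wellman. Computing perfect Bayesian equilibria, with application to empirical game-theoretic analysis. *AAMAS*, 2026. arXiv:2602.15233.

D. Kreps, R. Wilson. Sequential equilibria. *Econometrica* 50:863–894, 1982.

O. Kubíček, V. Lisý, T. Sandholm. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131, 2026.

H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 193–216, 1953.

J. Nash. Non-cooperative games. *Annals of Mathematics* 54:286–295, 1951.

H. Ren, X. Sun, T. Ma, J. Zhang, X. Wang. Last-iterate convergence in adaptive regret minimization for approximate extensive-form perfect equilibrium. arXiv:2508.07699, 2025.

O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

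## A Proof of Theorem 1

This is Blackwell's distance argument with the perturbation split off. Omit $I$ from the notation, and put $m=|A(I)|$ and $K=\Delta\sqrt m$. Write

$$r^t=R^t-R^{t-1}=p^t+c_t\mathbf 1,\qquad c_t=\langle\beta^t,r^t\rangle.$$

The entries of $r^t$ differ by at most $\Delta w^t$, and $c_t$ is an average of them, so $\|p^t\|_2\le Kw^t$. By (2) and (5),

$$|c_t|=|\langle\beta^t-\sigma^t,r^t\rangle|=\delta_t\,|\langle\beta^t-\mathbf 1/m,r^t\rangle|\le\Delta\delta_tw^t.$$

The vector $p^t$ is orthogonal to $\beta^t$, and hence to $[R^{t-1}]_+$. Therefore $N_t=\|[R^t]_+\|_2$ satisfies

$$N_t\le\|[R^{t-1}]_++r^t\|_2\le\sqrt{N_{t-1}^2+(Kw^t)^2}+K\delta_tw^t.$$

The bound follows by induction, using $\sqrt{(x+y)^2+z^2}\le\sqrt{x^2+z^2}+y$ for $y\ge0$. For the rate, use $w^t\le1$ and $\delta_t=O(t^{\max\{\alpha,-1/2\}})$. ∎

## B Proof of Theorem 2

Since $\delta_t\to0$, we have $\sigma^t\to\beta$, and so $\bar\sigma^T\to\beta$. For each $n$, choose a block $B_n=\{n+1,\dots,T_n\}$ so long that

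$$W_n(I):=\sum_{t\in B_n}w^t(I)\ge n^2\quad\text{for every }I.$$

**Step 1: the block averages give consistent beliefs.** At each information set $I$ of each player $i$, define

$$\tau^n(I)=\frac{\sum_{t\in B_n}P_i^t(I)\,\sigma^t(I)}{\sum_{t\in B_n}P_i^t(I)}.$$

This is a convex combination of iterates later than $n$. So $\tau^n$ is completely mixed and $\tau^n\to\beta$.

Along any path, the numerator for one action of player $i$ is the denominator at that player's next decision, and the first denominator is $|B_n|$. The product telescopes to $P_i^{\tau^n}(h)=|B_n|^{-1}\sum_{t\in B_n}P_i^t(h)$, for both players and all nodes. By (1),

$$\mu^{\tau^n}(h)=\sum_{t\in B_n}\frac{w^t(h)}{W_n(I)},\qquad h\in I.\tag{7}$$

Pass to a subsequence along which all these beliefs converge, and call the limit $\mu$. Then $(\beta,\mu)$ is consistent.

**Step 2: no single action gains.** Fix $I$. By (3),

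$$\frac{R^{T_n}(I)}{W_n(I)}=\frac{R^n(I)}{W_n(I)}+\sum_{h\in I}\sum_{t\in B_n}\frac{w^t(h)}{W_n(I)}\,g^t(h)\;\longrightarrow\;\gamma(I):=\sum_{h\in I}\mu(h)\,g^\beta(h).\tag{8}$$

Indeed, the first term has entries of size at most $\Delta n/n^2$. The second converges by (7), because $g^t\to g^\beta$.

Suppose that $\gamma(I)$ has a positive entry. Rule (4) is unchanged by positive scaling and is continuous at such a vector. So

$$\beta(I)=\lim_n\beta^{T_n+1}(I)=\frac{[\gamma(I)]_+}{\|[\gamma(I)]_+\|_1},$$

which gives $\langle\beta(I),\gamma(I)\rangle>0$. But this inner product is zero by (2). Hence $\gamma(I)\le0$ for every $I$.

**Step 3: no strategy gains.** This step is the one-shot deviation principle. Fix an information set $I$ of player $i$, a strategy $\rho_i$, and $\tau=\tau^n$. Draw $h\in I$ from $\mu^\tau$ and play $(\rho_i,\tau_j)$ from there.

Along the play, the value $u_i(\tau|\cdot)$ moves from $u_i(\tau|h)$ to the final payoff. Its increments have mean zero at the moves of $j$ and of chance. The increment is $g^\tau(k,a)$ when $i$ plays $a$ at node $k$.

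Let $J$ be an information set of $i$ that the play can meet. By perfect recall, all nodes $k\in J$ are reached from $I$ by the same actions of $i$. So the probability of playing $a$ at $k$ is proportional, as $k$ varies in $J$, to $w^\tau(k)$, and hence to $\mu^\tau(k)$. Summing the expected increments gives

$$\sum_{h\in I}\mu^\tau(h)\,[u_i(\rho_i,\tau_j|h)-u_i(\tau|h)]=\sum_{J,a}\Pr(i\text{ plays }a\text{ at }J)\sum_{k\in J}\mu^\tau(k)\,g^\tau(k,a).$$

As $n\to\infty$, each inner sum on the right tends to an entry of $\gamma(J)\le0$, and the probabilities stay in $[0,1]$. The left side tends to the expression in Definition 1, which is therefore at most 0. So $(\beta,\mu)$ is sequentially rational. ∎

## C Proof of Theorem 3

**The run on a test game.** We claim that at every iteration, play on $G$ and $G'$ copies the original run, and the two new information sets use the same strategy. This holds at $t=1$.

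Suppose that it holds through iteration $t$. At each of these iterations the coin node has value 0 for both players, so the repeated nodes of the third branch have zero gain vectors. The regrets at the old information sets are thus one third of their original values, which leaves (4) unchanged. Both new sets have counterfactual reach

$$q_t=P_j^t(h)/6,$$

so their regrets agree as well. This proves the claim. Note that $q_t$ is a fixed positive multiple of $w^t(h)$.

Below, $R^T(x)$ is the regret of taking $x$ at a new information set.

**Necessity.** Suppose that (C) fails at $h$, so that $Q=\sum_tq_t<\infty$. Take $\varepsilon=q_1/(6Q)$. The gain of taking $1-\varepsilon$ is $(1-2\varepsilon)/3$ at $t=1$ and at least $-\varepsilon$ afterwards. For all $T\ge1$,

$$R^T(1-\varepsilon)\ge q_1/3-\varepsilon Q=\varepsilon Q.$$

Each of the three regrets is at most $Q$. So every $\beta^t$, and hence every $\sigma^t$, takes $1-\varepsilon$ with probability at least $\varepsilon/3$. Taking 1 is strictly better, so no limit point of the averages is an SE of $G(h,\varepsilon)$.

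**Sufficiency.** Suppose that (C) holds and that $\beta^t$ converges in $G$. In any test game, every information set then has infinite cumulative reach. At the new sets, $R^T(1)>0>R^T(0)$ for all $T\ge1$. By (6),

$$R^T(1-\varepsilon)=R^T(1)-\varepsilon\sum_{t\le T}q_t<0$$

for large $T$. So $\beta^t$ eventually takes 1 at both new sets. The iterates converge in the whole test game, and Theorem 2 applies. ∎

## D Scope of Theorem 2

**Other averages.** Since $\sigma^t\to\beta$, any average with nonnegative weights of infinite sum has the same limit. This includes the usual CFR weights $P_i^t(I)$ whenever their sum diverges. The proviso is needed. Give both decisions of the Entry Game to player 1, keep the payoffs, and take $\delta_t=t^{-2}$. Then (C) holds and $\beta^t$ converges. But the second decision has finite total weight, so its weighted average never loses the inferior action played at $t=1$.

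**CFR+.** Suppose that (4) uses the clipped regrets $\hat R^t=[\hat R^{t-1}+r^t]_+$. Appendix A applies unchanged to $\hat R^t$, and $R^t\le\hat R^t$, so (6) still holds. Since $\sum_{t\le T_n}w^t(I)\le2W_n(I)$, the limit (8) gives $\gamma(I)\le0$ directly. Steps 1 and 3 are unchanged, so Theorem 2 holds for this variant too.

**Three players.** Here the counterfactual reach includes the moves of both opponents, and Theorem 2 fails. Deal independent fair bits $x_1,x_2$ to players 1 and 2. Each sees only their own bit and chooses *Out* (own payoff 1) or *In* (own payoff 0). If both choose *In*, player 3 moves without seeing the bits. Action $s$ pays player 3 zero, and action $a_b$ pays $\frac13-\mathbf 1[x_1=x_2=b]$, for $b\in\{0,1\}$.

Players 1 and 2 use $\delta_t=t^{-1/4}$ when their bit equals the parity of $t$, and $\delta_t=t^{-1/2}$ otherwise. They propose *Out* from $t=2$ on. Condition (C) holds, and player 3's normalized cumulative reach tends to $\frac12$ on each of $00$ and $11$. At player 3's information set $I$, therefore,

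$$R^T(s)-R^T(a_b)=\Big(\frac16+o(1)\Big)\sum_{t\le T}w^t(I).$$

The proof of (6) does not use the number of players, so both $R^T(a_b)$ are eventually negative.

Some regret of player 3 is positive at $T=1$. Appendix A gives $\langle\beta^t,R^t\rangle\ge\langle\beta^t,R^{t-1}\rangle-\Delta\delta_t$, so choosing player 3's successive perturbations small enough keeps some regret positive forever. Player 3 then eventually proposes $s$, and the iterates converge.

Every consistent belief on $(x_1,x_2)$ is a product distribution, so $\mu(00)\mu(11)\le\frac1{16}$. One of the actions $a_b$ then earns at least $\frac13-\frac14>0$. Hence the limit is not an SE.
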